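\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
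\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Global Convergence of Hebbian/Anti-Hebbian Learning\\
with Faster Lateral Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the synaptic dynamics of Hebbian/anti-Hebbian networks approach
equilibrium from every initialization whenever the lateral synapses relax faster
than the feedforward ones, by any factor. The result covers linear, rectified,
thresholded and saturating neurons, and every input law with finite second
moments. The threshold is sharp: for each smaller ratio of rates, we construct a
periodic orbit. The dynamics are a descent--ascent flow whose Hessian pencil is
definite on an interval that does not depend on the data. On this interval, a
Moreau envelope of the similarity matching objective is a Lyapunov function.
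For linear neurons, every positive-definite lateral initialization and almost
every feedforward initialization lead to the optimal subspace, exponentially
fast under an eigenvalue gap. This settles global stability for principal
subspace learning in the range that remained open beyond equal rates, and it
extends to the generalized eigenvalue networks used for canonical correlation
and slow feature analysis. We also prove convergence of the online algorithm:
almost surely for saturating neurons, and with high probability at small
stepsizes for leaky and linear neurons.
\end{abstract}

\section{Introduction}

A Hebbian/anti-Hebbian network learns without supervision by two local rules.
Feedforward synapses track input--output correlations, while lateral inhibitory
synapses track correlations between outputs. The two rules move one objective in
opposite directions, and this objective is nonconvex in the feedforward weights.
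There is therefore no evident reason for learning to settle rather than cycle.
In simulations it settles when lateral plasticity is the faster of the two. To
our knowledge, global convergence of the coupled dynamics has been proved only
for linear neurons performing principal subspace analysis at exactly equal rates.

We approach this problem through an idea of \citet{ZP}, who study gradient flow
for two-layer linear networks. They pair a covariance $\Sigma$ with a signature
matrix $J$ and consider the interval on which the pencil $\Sigma-tJ$ is positive
semidefinite. The flow transports these inequalities whatever the loss, so a
positive length of the interval can replace an exact balance between layers.
In our setting the signature separates the Hebbian from the anti-Hebbian
synapses. The relevant interval lies between their two decay rates. The data and
the neural nonlinearity contribute only a convex term, which cannot shrink it.

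A positive length of this interval has two consequences. First, it produces a
smooth coercive Lyapunov function, which remains valid when the lateral matrix
degenerates and when samples arrive one at a time. Second, it makes the flow
preserve a quadratic cone of perturbations. For linear neurons we use this cone
to exclude both rank collapse and convergence to a wrong subspace.

\paragraph{Related work}
Networks with Hebbian and anti-Hebbian synapses go back to \citet{Fol}. They were
derived from similarity matching objectives by \citet{PHC} for linear neurons and
by \citet{PC} for rectified neurons. \citet{PSC} gave the min--max formulation
used here, with a time-scale parameter $\tau$. They proved that the principal
subspace is linearly stable for $\tau\le1/2$ and can be unstable for larger
$\tau$. \citet{LL} proved global stability for linear neurons at $\tau=1/2$.
Their proof uses an attracting manifold of orthonormal filters that is invariant
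at this value, and it leaves the range $\tau<1/2$ open. \citet{CBR} analyze the
linear network with fully separated time scales. \citet{LBGSC} extend the
algorithm to generalized eigenvalue problems. For a closely related nonlinear
model, \citet{LYS} observed numerically that learning can converge when
inhibitory plasticity is faster and can fail otherwise.

General descent--ascent theory does not give this threshold. \citet{LJJ} assume
global smoothness and use a rate ratio of the order of a squared condition
number. \citet{Seung} assumes a uniform comparison between the curvatures in the
descent and ascent variables. Here the curvature depends on the data and is
unbounded near singular lateral matrices.

Several of our tools have classical origins. Invariant quadratic cones were used
by \citet{Smith}, and Lyapunov functions that add a quadratic form in the
velocity to a mixed potential by \citet{BM}. Our envelope has the form of a dual
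function of \citet{Toland}. It resembles the saddle envelope studied by
\citet{GLWM}, but it maximizes over both groups of variables. Its use for
stochastic iterates follows the use of Moreau envelopes by \citet{DD}, and the
center-stable manifold argument follows \citet{LSJR}.

\paragraph{Our contributions}
Section~\ref{sec:pencil} identifies the definite pencil and the inequality that
the flow transports (Propositions~\ref{prop:form} and~\ref{prop:transport}).
Section~\ref{sec:convergence} proves convergence for general neurons from every
initialization (Theorem~\ref{thm:main}) and shows that the rate threshold cannot
be lowered (Proposition~\ref{prop:cycle}). Section~\ref{sec:linear} proves that
linear networks reach the optimal subspace (Theorem~\ref{thm:linear}); for
principal subspace learning this covers all $0<\tau<1/2$.
Section~\ref{sec:online} treats the online algorithm (Theorem~\ref{thm:online}).
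All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Setup}
The input $x\in\R^n$ has law $\rho$ and second moment $A:=\E[xx^\top]$. A network
of $k$ neurons has feedforward weights $W\in\R^{k\times n}$ and symmetric lateral
weights $M\in\R^{k\times k}$. Write $z:=(W,M)$, let $\cZ$ be the space of such
pairs, and put $\Omega:=\{z:M\succ0\}$. For $z\in\Omega$, the activity is
\begin{equation}\label{eq:activity}
 y_z(x):=\argmax_{y\in\R^k}
 \bigl\{y^\top Wx-\tfrac12y^\top My-\phi(y)\bigr\}.
\end{equation}
Equivalently, it is the steady state
$y=\operatorname{prox}_\phi(Wx-(M-\Id)y)$ of a recurrent circuit. The choice
$\phi=0$ gives linear neurons. The indicator of the nonnegative orthant gives
rectified neurons, an $\ell_1$ penalty gives soft thresholding, and the indicator
of a box gives saturation. The synapses evolve by
\begin{equation}\label{eq:flow}
 \dot W=\E[y_z(x)x^\top]-WB,\qquad
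 \dot M=r\bigl(\E[y_z(x)y_z(x)^\top]-M\bigr).
\end{equation}
The standard network has $B=\Id$. Then $r>0$ is the ratio of the lateral rate to
the feedforward rate, and the parameter of \citet{PSC} is $\tau=1/(2r)$. General
$B$ gives the networks of \citet{LBGSC}.

\begin{assumption}[Inputs and neurons]\label{ass}
We have $\E|x|^2<\infty$ and $B\succ0$. The penalty $\phi:\R^k\to[0,\infty]$ is
proper, lower semicontinuous and convex.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Neurons may fall silent or become
redundant, so limits with singular $M$ must be allowed. We call $z\in\cZ$ an
\emph{equilibrium} if there is $y\in L^2(\rho;\R^k)$ such that $y(x)$ maximizes
the expression in \eqref{eq:activity} for almost every $x$, and
\[
 \E[yx^\top]=WB,\qquad \E[yy^\top]=M.
\]
Within $\Omega$, the equilibria are exactly the zeros of the vector field
\eqref{eq:flow}.

\section{A definite pencil for synaptic dynamics}\label{sec:pencil}

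\paragraph{Covariance form of the flow}
The synapses see an activity $y\in L^2(\rho;\R^k)$ only through the covariance
blocks $U_y:=\E[yx^\top]$ and $C_y:=\E[yy^\top]$. Define
\[
 \cR(U,C):=\inf\{\E\phi(y):U_y=U,\ C_y\preceq C\},\qquad
 \cS(U,C):=\tfrac14\fro C^2-\tfrac12\tr(UB^{-1}U^\top)+\cR(U,C),
\]
and put $\cS_\star:=\inf\cS$. Up to an additive constant, $\cS_\star$ is the
infimum over $y$ of the similarity matching cost
\[
 \tfrac14\E\bigl(x^\top B^{-1}x'-y(x)^\top y(x')\bigr)^2+\E\phi(y),
\]
where $x,x'$ are independent inputs.

Equip $\cZ$ with the inner product
$\ip z{z'}:=\tr(WW'^\top)+\frac1{2r}\tr(MM')$ and its norm $|z|$. Gradients and
convex conjugates on $\cZ$ refer to this inner product. Introduce the signature
and decay operators
\[
 Jz:=(W,-M),\qquad Qz:=(WB,-rM),
\]
and write $T[z]:=\ip z{Tz}$ for a self-adjoint operator $T$. Finally, set
\[
 h(z):=\sup_{U,C}\bigl\{\tr(WU^\top)-\tfrac12\tr(MC)-\cR(U,C)\bigr\},\qquad
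 f(z):=\tfrac12Q[z]-h(z).
\]

\begin{proposition}[Descent--ascent form]\label{prop:form}
The function $h$ is proper, lower semicontinuous and convex on $\cZ$, and it has
a locally Lipschitz gradient on $\Omega$. The flow \eqref{eq:flow} is
\begin{equation}\label{eq:gda}
 \dot z=-J\nabla f(z)=J\bigl(\nabla h(z)-Qz\bigr).
\end{equation}
A point $z\in\cZ$ is an equilibrium if and only if $Qz\in\partial h(z)$.
\end{proposition}

\paragraph{The plasticity gap}
All dependence on $\rho$ and $\phi$ is contained in $h$, which is jointly convex
in $(W,M)$. The remaining terms form the pencil
$(tJ-Q)z=(W(t\Id-B),(r-t)M)$. It is positive semidefinite exactly for
$t\in[\beta,r]$, where $\beta:=\lVert B\rVert_\op$.

\begin{definition}[Plasticity gap]
The plasticity gap is $g:=r-\beta$. When $g>0$, we write
$\lambda:=(r+\beta)/2$ for the midpoint of the interval, so that
\begin{equation}\label{eq:pencil}
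 \lambda J-Q\succeq\tfrac g2\Id.
\end{equation}
\end{definition}

Thus $g>0$ says that the lateral weights relax faster than every feedforward
mode. For $B=\Id$ it reads $\tau<1/2$.

\begin{proposition}[Transported inequality]\label{prop:transport}
Let $g>0$. The difference $\delta_t$ of any two solutions of \eqref{eq:flow}
satisfies
\begin{equation}\label{eq:transport}
 \tfrac{\mathrm d}{\mathrm dt}J[\delta_t]\ge-2\lambda J[\delta_t]+g|\delta_t|^2.
\end{equation}
In particular, $J[\delta_t]\ge e^{-2\lambda t}J[\delta_0]$.
\end{proposition}

This inequality takes the place of the exact preservation of $J$ in \citet{ZP}.
It shows that the cone $\{J[\delta]>0\}$ is forward invariant for every input law
and every neuron model.

\section{Global convergence of synaptic dynamics}\label{sec:convergence}

\paragraph{A Lyapunov function}
The payoff $f$ need not be monotone along the flow. We regularize it in the
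indefinite metric $J$:
\begin{equation}\label{eq:envelope}
 \cE(z):=\max_{u\in\cZ}\bigl\{f(u)-\tfrac\lambda2J[u-z]\bigr\}.
\end{equation}
By \eqref{eq:pencil}, the maximized function is strongly concave in both groups
of variables.

\begin{proposition}[Envelope descent]\label{prop:envelope}
Let $g>0$ and $\kappa:=(r-\beta)/(r+\beta)$. The function $\cE$ is finite on
$\cZ$, has a globally Lipschitz gradient, and satisfies $\cE(z)\ge c|z|^2-c'$ for
some $c,c'>0$. Its critical points are exactly the equilibria, and $\cE=f$ at
these points. For $z\in\Omega$,
\begin{equation}\label{eq:descent}
 \ip{\nabla\cE(z)}{-J\nabla f(z)}
 \le-\max\bigl\{\kappa|\nabla\cE(z)|^2,\ \lambda(\cE(z)-f(z))\bigr\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:moreau}
 \cE(W,M)=\min_{U,C}\Bigl\{\cS(U,C)
 +\tfrac\lambda2\fro{(WB-U)(\lambda B-B^2)^{-1/2}}^2
 +\tfrac\lambda{2g}\fro{M-C}^2\Bigr\},
\end{equation}
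and hence $\min\cE=\cS_\star$.
\end{proposition}

Formula \eqref{eq:moreau} identifies $\cE$ as a weighted Moreau envelope of the
similarity matching objective. Although the two plasticity rules compete, they
jointly decrease this smoothed objective.

\paragraph{Convergence from every initialization}
Convergence to a single point requires a mild tameness condition. We call the
model \emph{tame} if $f|_\Omega$ is definable in an o-minimal structure. This
holds for linear neurons with any input law, since $f$ is then rational. It also
holds for any finite data set when $\phi$ is semialgebraic, which includes all
the examples after \eqref{eq:activity}.

\begin{theorem}[Global convergence from a positive plasticity gap]\label{thm:main}
Let $g>0$. For every $z_0\in\Omega$, the solution of \eqref{eq:flow} is global
and bounded, $\cE(z_t)$ is nonincreasing, and
\begin{equation}\label{eq:budgets}
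 \int_0^\infty|\nabla\cE(z_t)|^2\,\mathrm dt\le\frac{\cE(z_0)-\cS_\star}{\kappa},
 \qquad
 \int_0^\infty|\dot z_t|^2\,\mathrm dt
 \le\frac{2\lambda(f(z_0)-\cS_\star)-J[\dot z_0]}{g}.
\end{equation}
Every limit point of $z_t$ is an equilibrium. If the model is tame, the
trajectory has finite length and converges to a single equilibrium.
\end{theorem}

For $B=\Id$, the hypothesis $r>1$ involves neither the data, the dimensions, the
nonlinearity nor the initialization. No uniform lower bound on $M_t$ is assumed.

\paragraph{Sharpness of the threshold}
When the lateral synapses are slower, even two linear neurons can rotate forever.

\begin{proposition}[Periodic orbits below the threshold]\label{prop:cycle}
Let $B=\Id$, $\phi=0$ and $k=n=2$. For every $r\in(0,1)$, there is an input
covariance $A\succ0$ for which \eqref{eq:flow} has a nonconstant periodic
solution in $\Omega$.
\end{proposition}

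\begin{remark}[Scope]
Theorem~\ref{thm:main} does not cover the boundary $g=0$. It also does not assert
that the limiting equilibrium minimizes $\cS$. The next section proves this for
linear neurons.
\end{remark}

\section{Linear networks and optimal subspaces}\label{sec:linear}

Let $\phi=0$. The activity is $y_z(x)=Fx$ with filter matrix $F:=M^{-1}W$, and
\[
 \dot W=FA-WB,\qquad \dot M=r(FAF^\top-M).
\]
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of the generalized
problem $A\xi=\sigma B\xi$, and put $\sigma_{n+1}:=0$. When $\rank A\ge k$, the
set of optimal networks is
\[
 \cO:=\{z\in\Omega:\ FBF^\top=\Id,\ FA=MFB,\
 M\text{ has eigenvalues }\sigma_1,\dots,\sigma_k\}.
\]
At such a point, the filters form a $B$-orthonormal basis of a leading
$k$-dimensional generalized eigenspace.

\begin{theorem}[Convergence to the optimal subspace]\label{thm:linear}
Let $\phi=0$, $\rank A\ge k$ and $g>0$. For every $M_0\succ0$ and Lebesgue-almost
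every $W_0$, the solution of \eqref{eq:flow} converges to a point of $\cO$. If
$\sigma_k>\sigma_{k+1}$, the convergence is exponential.
\end{theorem}

The lateral initialization need not be random. In particular, the theorem applies
almost surely to $M_0=\Id$ with Gaussian $W_0$ of any variance. The proof follows
the image of the slice $\{M=M_0\}$ under the flow. By
Proposition~\ref{prop:transport}, this image remains a Lipschitz graph over the
feedforward weights. Rank collapse would expand its volume without bound. The
same cone condition prevents it from being tangent to the center-stable manifold
of a wrong subspace.

\begin{remark}[Special cases]
For $B=\Id$, the theorem gives principal subspace learning for every
$0<\tau<1/2$. Canonical correlation analysis corresponds to stacking two views in
$x$ and letting $B$ be the block-diagonal part of $A$. Slow feature analysis
corresponds to letting $x$ be the sum of two consecutive signals and $B$ the
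signal covariance \citep{LBGSC}. In both cases the condition on the rates is
$\tau<1/(2\lVert B\rVert_\op)$.
\end{remark}

\section{Online learning}\label{sec:online}

In the online algorithm, each update uses a single sample. Let $(x_j,B_j)$ be
bounded, independent and identically distributed, with $x_j\sim\rho$ and
$\E B_j=B$. Starting from a fixed $z_0\in\Omega$, put $y_j:=y_{z_j}(x_j)$ and
\begin{equation}\label{eq:online}
 W_{j+1}=W_j+\eta_j(y_jx_j^\top-W_jB_j),\qquad
 M_{j+1}=M_j+r\eta_j(y_jy_j^\top-M_j).
\end{equation}
The stepsizes are deterministic and satisfy $0<\eta_j<1/r$,
$\sum_j\eta_j=\infty$ and $s:=\sum_j\eta_j^2<\infty$. The first condition keeps
the iterates in $\Omega$.

\begin{theorem}[Convergence of online plasticity]\label{thm:online}
Let $g>0$.
\begin{enumerate}
\item[(a)] \emph{Saturating neurons.} If $\phi$ has bounded domain, then almost
surely the iterates are bounded and all their limit points are equilibria.
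\item[(b)] \emph{Leaky neurons.} If $\phi(y)\ge\alpha|y|^2$ for some $\alpha>0$,
the same conclusion holds with probability at least $1-Ks$.
\item[(c)] \emph{Linear neurons.} If $\phi=0$ and $\rank A\ge k$, then for every
$M_0\succ0$ and almost every $W_0$, one has $\dist(z_j,\cO)\to0$ with probability
at least $1-Ks$.
\end{enumerate}
The constant $K$ depends on the model and on $z_0$, but not on the stepsizes.
\end{theorem}

\section{Conclusion}

The stability of Hebbian/anti-Hebbian learning is governed by the interval
between the feedforward and lateral decay rates. When the lateral rate is larger,
the network descends a Moreau envelope of the similarity matching objective and
approaches equilibrium. Linear networks then reach the optimal subspace from
almost every feedforward initialization. In the standard network, every ratio of
rates below one admits periodic orbits. We have not treated nonlinear networks at
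exactly equal rates, or online learning with rectified neurons that have neither
leak nor saturation.

\appendix

\section{Notation table}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Notation & Meaning & First reference\\
\midrule
$z=(W,M)$, $\Omega$ & Synaptic weights; the region $M\succ0$ & Setup\\
$A$, $B$, $r$, $\phi$ & Input moment, decay matrix, lateral rate, penalty & Setup\\
$\cR$, $\cS$ & Penalty and objective in covariance variables & Section~\ref{sec:pencil}\\
$J$, $Q$, $T[z]$ & Signature, decay operator, quadratic form of $T$ & Section~\ref{sec:pencil}\\
$h$, $f$ & Convex data term and payoff & Section~\ref{sec:pencil}\\
$\beta$, $g$, $\lambda$ & $\lVert B\rVert_\op$, plasticity gap, midpoint & Section~\ref{sec:pencil}\\
$\cE$, $\kappa$ & Envelope and descent constant & Section~\ref{sec:convergence}\\
$F$, $\sigma_i$, $\cO$ & Filters, generalized eigenvalues, optimal set & Section~\ref{sec:linear}\\
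\bottomrule
\end{tabular}
\end{center}

\section{Technical details and proofs}\label{app:proofs}

In the proofs, $K$ denotes a finite constant that may change from line to line.

\subsection{Covariance form and transport}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
On $L^2(\rho;\R^k)$, the map $y\mapsto U_y$ is linear and weakly continuous. The
maps $y\mapsto v^\top C_yv$ and $y\mapsto\E\phi(y)$ are convex and lower
semicontinuous, the latter by Fatou's lemma. They are therefore weakly lower
semicontinuous. The constraint $C_y\preceq C$ bounds $y$ in $L^2$. By weak
compactness, $\cR$ is lower semicontinuous and its infimum is attained when
finite. It is also convex, and constant activities show that it is proper.

By definition, $h$ is the conjugate of the function $(U,-rC)\mapsto\cR(U,C)$.
Hence $h$ is proper, lower semicontinuous and convex, and
\begin{equation}\label{eq:hstar}
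 h^*(U,-rC)=\cR(U,C).
\end{equation}
Adding a positive semidefinite matrix to $C$ does not increase $\cR$. Thus
$h(z)=+\infty$ unless $M\succeq0$, and for $M\succeq0$,
\begin{equation}\label{eq:hsup}
 h(z)=\sup_{y\in L^2}\E\bigl[y^\top Wx-\tfrac12y^\top My-\phi(y)\bigr].
\end{equation}

For $z,z'\in\Omega$, let $y=y_z(x)$ and $y'=y_{z'}(x')$. We have
$Wx-My\in\partial\phi(y)$ and likewise for $y'$. Monotonicity of $\partial\phi$
gives
\[
 \lambda_{\min}(M)|y-y'|\le|Wx-W'x'-(M-M')y'|.
\]
Fixing $z'$ and taking $x'=0$ gives $|y_z(x)|\le K(1+|x|)$, locally uniformly in
$z$. Taking $x'=x$ then gives $|y_z(x)-y_{z'}(x)|\le K(1+|x|)|z-z'|$ locally.
So $y_z$ belongs to $L^2$ and attains \eqref{eq:hsup}, and
$(U_{y_z},-rC_{y_z})$ is a locally Lipschitz selection of $\partial h$ on
$\Omega$. It is therefore the gradient of $h$, which proves \eqref{eq:gda}.

Suppose $z$ is an equilibrium with activity $y$. Then $M\succeq0$ and $y$ attains
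\eqref{eq:hsup}, so $Qz=(U_y,-rC_y)\in\partial h(z)$. Conversely, suppose
$Qz\in\partial h(z)$. Then $M\succeq0$, and Fenchel's equality with
\eqref{eq:hstar} gives
\[
 h(z)=\tr(WBW^\top)-\tfrac12\fro M^2-\cR(WB,M).
\]
Let $y$ attain $\cR(WB,M)$, and put $N:=M-C_y\succeq0$. The value of $y$ in
\eqref{eq:hsup} is $h(z)+\frac12\tr(MN)$, and
$\tr(MN)=\tr(C_yN)+\fro N^2\ge\fro N^2$. Hence $N=0$ and $y$ attains the
supremum. It remains to see that $y(x)$ is almost surely a pointwise maximizer.
Otherwise, since the epigraph of $\phi$ is separable, some fixed vector would do
strictly better on a set of positive measure. Substituting it on that set would
exceed the supremum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Let $\delta=z-z'$. By \eqref{eq:gda} and $J^2=\Id$,
\[
 \tfrac{\mathrm d}{\mathrm dt}J[\delta]
 =2\ip\delta{\nabla h(z)-\nabla h(z')}-2Q[\delta].
\]
The first term is nonnegative by convexity. By \eqref{eq:pencil}, the second is
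at least $-2\lambda J[\delta]+g|\delta|^2$.
\end{proof}

\subsection{Global convergence}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Put $\psi(z):=h(z)+\frac12(\lambda J-Q)[z]$. This function is proper, lower
semicontinuous and $g/2$-strongly convex, and $f(z)=\frac\lambda2J[z]-\psi(z)$.
Expanding \eqref{eq:envelope} gives
\begin{equation}\label{eq:dual}
 \cE(z)=\psi^*(\lambda Jz)-\tfrac\lambda2J[z].
\end{equation}
The conjugate $\psi^*$ is finite and has a $2/g$-Lipschitz gradient. The unique
maximizer in \eqref{eq:envelope} is $\hat z:=\nabla\psi^*(\lambda Jz)$, which is
characterized by $\lambda Jz\in\partial\psi(\hat z)$. Therefore
\[
 \nabla\cE(z)=\lambda J(\hat z-z)
\]
is globally Lipschitz. It vanishes exactly when $\lambda Jz\in\partial\psi(z)$,
that is, when $Qz\in\partial h(z)$. At such a point $\hat z=z$, so $\cE(z)=f(z)$.

For $z\in\Omega$, we have $\nabla f(z)=\lambda Jz-\nabla\psi(z)$, and so
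\[
 \ip{\nabla\cE(z)}{-J\nabla f(z)}=-\lambda D,\qquad
 D:=\ip{\hat z-z}{\lambda Jz-\nabla\psi(z)}.
\]
Strong monotonicity of $\partial\psi$ gives
$D\ge\frac g2|\hat z-z|^2=\frac{g}{2\lambda^2}|\nabla\cE(z)|^2$. Convexity gives
\[
 \cE(z)-f(z)=\psi(z)-\psi(\hat z)+\ip{\lambda Jz}{\hat z-z}\le D.
\]
Since $g/(2\lambda)=\kappa$, this proves \eqref{eq:descent}.

For coercivity, let $b:=\lambda_{\min}(B)$ and $m:=1+2\lVert A\rVert_\op/b$.
Because $\phi\ge0$, we have
$h(W,m\Id)\le\tr(WAW^\top)/(2m)\le\frac b4\fro W^2$. Taking $u=(W,m\Id)$ in
\eqref{eq:envelope} yields
\[
 \cE(z)\ge\tfrac b4\fro W^2+\tfrac\lambda{4r}\fro{M-m\Id}^2-\tfrac{km^2}4.
\]

Finally, $\psi^*$ is the exact infimal convolution of $h^*$ with
$\frac12(\lambda J-Q)^{-1}[\,\cdot\,]$. By \eqref{eq:hstar} and \eqref{eq:dual},
$\cE(z)$ is thus the minimum over $(U,C)$ of
\[
 \cR(U,C)+\tfrac12\fro{(\lambda W-U)(\lambda\Id-B)^{-1/2}}^2
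 -\tfrac\lambda2\fro W^2
 +\frac{\fro{rC-\lambda M}^2}{4r(r-\lambda)}+\tfrac\lambda{4r}\fro M^2.
\]
Completing the squares in $W$ and $M$ gives \eqref{eq:moreau}. Minimizing that
formula over $(W,M)$ gives $\min\cE=\cS_\star$.
\end{proof}

For finite length we use \citet[Theorem~1]{Kur} in the following form. Let $u$ be
a positive differentiable definable function on a bounded open set. Then there
are $e_0>0$ and a nonincreasing integrable $\theta:(0,e_0)\to(0,\infty)$ such
that
\begin{equation}\label{eq:kl}
 \theta(u)\,|\nabla u|\ge1\qquad\text{wherever }u<e_0.
\end{equation}
Here $\theta$ is a multiple of the derivative of Kurdyka's function. Being
definable, it is monotone near zero, and if it is increasing we replace it by a
constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:descent}, $\cE(z_t)$ is nonincreasing, so $z_t$ is bounded. The
equation for $M$ gives $M_t\succeq e^{-rt}M_0$. On bounded time intervals the
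solution thus stays in a compact subset of $\Omega$, and it is global. Let
$\cE_\infty\ge\cS_\star$ be the limit of $\cE(z_t)$. Integrating
\eqref{eq:descent} gives the first bound in \eqref{eq:budgets}. It also shows
that the nonnegative function $\cE(z_t)-f(z_t)$ is integrable.

Next we control the velocity. Apply the integrated form of \eqref{eq:transport}
to $z_{t+\epsilon}-z_t$, divide by $\epsilon^2$, and let $\epsilon\to0$. Since
$\dot z_t$ is locally Lipschitz, this shows that \eqref{eq:transport} holds
almost everywhere with $\delta_t=\dot z_t$. By \eqref{eq:gda},
$\frac{\mathrm d}{\mathrm dt}f(z_t)=-J[\dot z_t]$. Hence
\begin{equation}\label{eq:V}
 V_t:=2\lambda f(z_t)-J[\dot z_t]
 =2\lambda f(z_t)+\tfrac{\mathrm d}{\mathrm dt}f(z_t)
 \qquad\text{satisfies}\qquad \dot V_t\le-g|\dot z_t|^2.
\end{equation}
So $V_t$ decreases to some $V_\infty\in[-\infty,\infty)$. Solving the linear
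equation for $f(z_t)$ in \eqref{eq:V} gives $f(z_t)\to V_\infty/(2\lambda)$.
Integrability of $\cE-f$ then forces $V_\infty=2\lambda\cE_\infty$. Integrating
\eqref{eq:V} gives the second bound in \eqref{eq:budgets}.

That bound makes $z_t$, and hence $\nabla\cE(z_t)$, uniformly continuous. Since
$\nabla\cE(z_t)$ is square integrable, it tends to zero. By
Proposition~\ref{prop:envelope}, every limit point is an equilibrium.

Now suppose the model is tame, and put $e_t:=V_t-V_\infty\ge0$. If $e_t$ vanishes
at a finite time, the trajectory is constant from then on. Otherwise, using
$|\dot z_t|=|\nabla f(z_t)|$,
\begin{equation}\label{eq:e}
 0<e_t\le2\lambda\bigl(f(z_t)-\cE_\infty\bigr)+|\dot z_t|^2.
\end{equation}
Apply \eqref{eq:kl} to $u=f-\cE_\infty$ on
$\{z\in\Omega:|z|<R,\ f(z)>\cE_\infty\}$, where $R>\sup_t|z_t|$. By \eqref{eq:e},
either $|\dot z_t|^2\ge e_t/2$ or $u(z_t)\ge e_t/(4\lambda)$. For large $t$, both
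cases give
\[
 \Theta(e_t)|\dot z_t|\ge1,\qquad \Theta(e):=\theta(e/(4\lambda))+\sqrt{2/e}.
\]
Therefore $|\dot z_t|\le\Theta(e_t)|\dot z_t|^2\le-\Theta(e_t)\dot e_t/g$. The
function $\Theta$ is integrable at zero, so the trajectory has finite length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Since $0<r<1$, we can choose $p>q>0$ with $(p-q)^2=r(p^2+q^2)$. For
$\omega\ne0$, set
\[
 M:=\diag(p,q),\quad
 R:=\begin{psmallmatrix}0&-\omega\\\omega&0\end{psmallmatrix},\quad
 L:=(\Id+R)M,\quad C:=M+\tfrac1r(RM-MR).
\]
The matrix $C$ is symmetric, with off-diagonal entry $\omega(p-q)/r$, and
\[
 (LC)_{12}-(LC)_{21}=\omega\bigl((p-q)^2/r-p^2-q^2\bigr)=0.
\]
Thus $CL^\top=LC$ is symmetric, and so is $L^{-1}C=L^{-1}(CL^\top)L^{-\top}$. As
$\omega\to0$, we have $C\to M$ and $L^{-1}C\to\Id$. Fix a small $\omega\ne0$ for
which both are positive definite, and put
\[
 F:=(L^{-1}C)^{1/2},\qquad A:=F^{-1}CF^{-1}\succ0,\qquad W:=MF.
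\]
Then $FAF^\top=C$ and $FA=CF^{-1}=LF$. The vector field at $(W,M)$ is therefore
$(RW,\,RM-MR)$. It is equivariant under $(W,M)\mapsto(OW,OMO^\top)$ for
orthogonal $O$. Hence $(e^{tR}W,\,e^{tR}Me^{-tR})$ is a nonconstant periodic
solution.
\end{proof}

\subsection{Linear networks}

In this subsection, $\phi=0$, $\rank A\ge k$ and $g>0$. On $\Omega$, we have
$h(z)=\frac12\tr(M^{-1}WAW^\top)$. Differentiating twice in the direction $(Y,N)$
gives
\begin{equation}\label{eq:hessh}
 \nabla^2h(z)[(Y,N)]=\fro{M^{-1/2}(Y-NF)A^{1/2}}^2.
\end{equation}

\begin{lemma}[Equilibria and their Hessians]\label{lem:equilibria}
The function $\cE$ has finitely many critical values, and its set of minimizers
is $\cO$. At an equilibrium in $\Omega\setminus\cO$, the Hessian $\nabla^2f$ has
more than $k(k+1)/2$ negative eigenvalues. If $\sigma_k>\sigma_{k+1}$, its kernel
at each point of $\cO$ has dimension $k(k-1)/2$.
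\end{lemma}

\begin{proof}
Let $z$ be an equilibrium with activity $y$, so that $My=Wx$ almost surely. Since
$C_y=M$, the vector $y$ lies in the range of $M$. Hence $y=Fx$ with $F:=M^+W$,
and the equilibrium equations read $FA=WB$ and $FAF^\top=M$. The first shows that
the range of $W$ lies in that of $M$, so $W=MF$ and $FA=MFB$. The second then
shows that $FBF^\top$ is the orthogonal projector onto the range of $M$.

Rotate the outputs so that $M=\diag(\mu_1,\dots,\mu_k)$. The rows of $F$ with
$\mu_i>0$ are then $B$-orthonormal generalized eigenvectors with eigenvalues
$\mu_i$. We also have $\tr(WBW^\top)=\fro M^2=2h(z)$, and so
\[
 \cE(z)=f(z)=-\tfrac14\sum_i\mu_i^2.
\]
There are finitely many such values. Every point of $\cO$ is an equilibrium, and
$\sigma_k>0$, so the least value is attained exactly on $\cO$.

Now let $M\succ0$. Complete the transposed rows of $F$ to a matrix $\Xi$ with
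$\Xi^\top B\Xi=\Id$ and $\Xi^\top A\Xi=\diag(\mu_1,\dots,\mu_n)$. Write
$Y=w\,\Xi^\top$ with $w\in\R^{k\times n}$. By \eqref{eq:hessh},
\begin{align*}
 \nabla^2f(z)[(Y,N)]
 ={}&\sum_{i\le k<j}\Bigl(1-\frac{\mu_j}{\mu_i}\Bigr)w_{ij}^2
 +\sum_{i\le k}\Bigl(2w_{ii}N_{ii}-\tfrac32N_{ii}^2\Bigr)\\
 &+\sum_{i<j\le k}\Bigl[(w_{ij}+w_{ji}-N_{ij})^2
 -\frac{\bigl(\mu_j(w_{ij}-N_{ij})+\mu_i(w_{ji}-N_{ij})\bigr)^2}{\mu_i\mu_j}\Bigr].
\end{align*}
The summands involve disjoint sets of variables. Each summand of the second sum
is nondegenerate with one negative direction. Each summand of the third has one
positive, one negative and one null direction. These two sums thus contribute
$k(k+1)/2$ negative and $k(k-1)/2$ null directions. If $z\notin\cO$, the first
sum has a negative coefficient. If $z\in\cO$ and $\sigma_k>\sigma_{k+1}$, all its
coefficients are positive.
\end{proof}

\paragraph{The transported graph}
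Fix $M_0\succ0$ and regard $z_t$ as a smooth function of $W_0$. Let
$\pi_t(W_0):=W_t$ be its feedforward component. Proposition~\ref{prop:transport}
gives
\[
 \fro{\pi_t(W_0)-\pi_t(W_0')}^2\ge e^{-2\lambda t}\fro{W_0-W_0'}^2,
\]
so $\pi_t$ is injective. Put $X_t:=\partial z_t/\partial W_0$ and
$\Gamma_t:=X_t^*JX_t$. The variational equation
$\dot X_t=-J\nabla^2f(z_t)X_t$ gives
\begin{equation}\label{eq:Gamma}
 \dot\Gamma_t=-2\lambda\Gamma_t
 +2X_t^*\bigl(\lambda J-Q+\nabla^2h(z_t)\bigr)X_t,\qquad \Gamma_0=\Id.
\end{equation}
Hence $\Gamma_t\succ0$. In other words, the range of $X_t$ is a $kn$-dimensional
subspace on which $J$ is positive definite. Dropping the lateral term in
$\Gamma_t$ gives $(\mathrm D\pi_t)^*\mathrm D\pi_t\succeq\Gamma_t$. So
$\mathrm D\pi_t$ is invertible and
$|\det\mathrm D\pi_t|\ge(\det\Gamma_t)^{1/2}$.

\begin{lemma}[No rank collapse]\label{lem:collapse}
For almost every $W_0$, the limit of $M_t$ is positive definite.
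\end{lemma}

\begin{proof}
The limit exists by Theorem~\ref{thm:main}. Suppose it is singular, so that
$m_t:=\lambda_{\min}(M_t)\to0$. We first show that $\det\Gamma_t\to\infty$.

Let $a$ be the smallest positive eigenvalue of $A$, and let $v$ be a unit
eigenvector of $M_t$ for $m_t$. The range of $A$ has dimension at least $k$, so
it contains a unit vector $u$ with
\[
 a|F_tu|^2\le\lambda_{\min}(F_tAF_t^\top)\le m_t+\fro{\dot M_t}/r.
\]
Since $\dot M$ is square integrable, we have $|F_tu|\le1/\sqrt{8r}$ for all $t$
outside a set of finite measure.

Because $\mathrm D\pi_t$ is invertible, the range of $X_t$ contains a vector
$\delta=(vu^\top,N)$. It satisfies $0<J[\delta]=1-\fro N^2/(2r)\le1$, so
$\fro N\le\sqrt{2r}$. Outside the exceptional set of times, \eqref{eq:hessh}
gives
\[
 \nabla^2h(z_t)[\delta]\ge\frac a{m_t}\bigl(1-v^\top NF_tu\bigr)^2\ge\frac a{4m_t}.
\]
For $P\succeq0$, the trace $\tr(\Gamma_t^{-1}P)$ dominates each quotient
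$P[\xi]/\Gamma_t[\xi]$. So at these times \eqref{eq:Gamma} yields
\[
 \tfrac{\mathrm d}{\mathrm dt}\log\det\Gamma_t\ge-2\lambda kn+\frac a{2m_t}.
\]
At all other times the derivative is at least $-2\lambda kn$. Hence
$\det\Gamma_t\to\infty$.

Let $Z$ be the Borel set of those $W_0$ in a fixed ball for which the limit is
singular. Since $\cE$ is coercive and nonincreasing, all the sets $\pi_t(Z)$ lie
in one bounded set. Injectivity of $\pi_t$ and a change of variables give
$\int_Z|\det\mathrm D\pi_t|\,\mathrm dW_0\le K$ for all $t$. The integrand tends
to infinity pointwise, so $Z$ is null by Fatou's lemma.
\end{proof}

We use the center-stable manifold theorem in the following form
\citep[Theorem~III.7]{Shub}. Let $z_*$ be a fixed point of a smooth local
diffeomorphism. There are an embedded $C^1$ disc $\mathcal W$ through $z_*$ and a
neighborhood $\mathcal N$ of $z_*$ such that every point whose forward orbit
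stays in $\mathcal N$ belongs to $\mathcal W$. The tangent space
$T_{z_*}\mathcal W$ is the sum of the generalized eigenspaces for eigenvalues of
modulus at most one.

\begin{lemma}[No wrong subspace]\label{lem:saddle}
For almost every $W_0$, the trajectory does not converge to a point of
$\Omega\setminus\cO$.
\end{lemma}

\begin{proof}
Let $z_*\in\Omega\setminus\cO$ be an equilibrium and $H:=\nabla^2f(z_*)$. The
operator $\lambda J-H=\lambda J-Q+\nabla^2h(z_*)$ is positive definite. So there
is a basis $(b_i)$ of $\cZ$ that is orthogonal for both $J$ and $H$, with
$J[b_i]=\pm1$. Each $b_i$ is an eigenvector of the linearization $-JH$, with
eigenvalue $-H[b_i]/J[b_i]$. Exactly $k(k+1)/2$ of these vectors have
$J[b_i]=-1$. By Lemma~\ref{lem:equilibria}, some basis vector $b$ therefore has
$J[b]=1$ and $H[b]<0$. Its eigenvalue is positive.

Take $\mathcal W$ and $\mathcal N$ for the time-one map at $z_*$. The space
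$T_{z_*}\mathcal W$ is spanned by other basis vectors, so it is $J$-orthogonal to
$b$. It cannot contain a $kn$-dimensional subspace on which $J\ge0$. Indeed,
adjoining $b$ would give such a subspace of dimension $kn+1$. That subspace would
contain a nonzero vector $(0,N)$, on which $J<0$.

The $kn$-dimensional subspaces on which $J\ge0$ form a compact set. After
shrinking $\mathcal N$, none of them is contained in $T_z\mathcal W$ for any
$z\in\mathcal W\cap\mathcal N$. In particular, whenever
$z_t\in\mathcal W\cap\mathcal N$, the range of $X_t$ is not tangent to
$\mathcal W$. Some local defining function of $\mathcal W$, composed with
$W_0\mapsto z_t$, then has nonzero differential. For each $t$, the set
$\{W_0:z_t\in\mathcal W\cap\mathcal N\}$ thus lies locally in a $C^1$
hypersurface and is null.

Countably many open neighborhoods $\mathcal N$ cover the equilibria in
$\Omega\setminus\cO$. A trajectory converging to one of these equilibria lies in
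one of the corresponding sets $\mathcal W\cap\mathcal N$ at some integer time.
Its initial value $W_0$ therefore belongs to a countable union of null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The model is tame, so $z_t$ converges to an equilibrium $z_\infty$. By
Lemmas~\ref{lem:collapse} and~\ref{lem:saddle}, $z_\infty\in\cO$ for almost every
$W_0$.

Suppose $\sigma_k>\sigma_{k+1}$. The orbit of $z_\infty$ under
$(W,M)\mapsto(OW,OMO^\top)$ is a compact manifold of critical points of $f$. Its
dimension is $k(k-1)/2$, because $W_\infty$ has full row rank. By
Lemma~\ref{lem:equilibria}, its tangent space is the whole kernel of the Hessian.
Near the orbit, at distance $d$ from it, we therefore have $|\nabla f|\ge d/K$
and $|f-\cS_\star|\le Kd^2$.

For large $t$, \eqref{eq:e} now gives $e_t\le K|\dot z_t|^2$. By \eqref{eq:V},
$\dot e_t\le-(g/K)e_t$, so $e_t$ decays exponentially. While $e_t>0$ we also have
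$|\dot z_t|\le\sqrt{K/e_t}\,|\dot z_t|^2\le-\sqrt{K/e_t}\,\dot e_t/g$.
Integrating gives $|z_t-z_\infty|\le2\sqrt{Ke_t}/g$.
\end{proof}

\subsection{Online learning}

Write \eqref{eq:online} as $z_{j+1}=z_j+\eta_jG_j$. The noise
$\xi_j:=G_j+J\nabla f(z_j)$ is a martingale difference. Put
$a_j:=|\nabla\cE(z_j)|$. Proposition~\ref{prop:envelope} gives
\begin{equation}\label{eq:step}
 \cE(z_{j+1})\le\cE(z_j)-\kappa\eta_ja_j^2
 +\eta_j\ip{\nabla\cE(z_j)}{\xi_j}+K\eta_j^2|G_j|^2.
\end{equation}

\begin{lemma}[Vanishing gradient]\label{lem:vanish}
If $\sup_j|G_j|<\infty$ and $\sum_j\eta_ja_j^2<\infty$, then every limit point of
$(z_j)$ is an equilibrium.
\end{lemma}

\begin{proof}
Since $\nabla\cE$ is Lipschitz, $|a_{j+1}-a_j|\le K\eta_j$. Thus
$|a_{j+1}^3-a_j^3|\le3K\eta_j(a_j+K\eta_j)^2$ is summable, and $a_j$ converges.
Its limit is zero because $\sum_j\eta_j=\infty$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
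Let $\ell\in\R$ and $\epsilon>0$. Suppose that the updates $G_j$ are uniformly
bounded for $z_j\in\Omega\cap\{\cE\le\ell+2\epsilon\}$. Start at any index from a
point with $\cE\le\ell$. Then, with probability at least $1-Ks$, the iterates
remain in $\{\cE\le\ell+2\epsilon\}$ and all their limit points are equilibria.
\end{lemma}

\begin{proof}
Sum \eqref{eq:step} up to the first exit from this set. The last terms add up to
at most $Ks$. We may assume that this is at most $\epsilon$, since otherwise the
claim is vacuous for a larger $K$. The stopped martingale
$\sum_j\eta_j\ip{\nabla\cE(z_j)}{\xi_j}$ has second moment at most $Ks$. By
Doob's inequality, it stays in $[-\epsilon,\epsilon]$ with probability at least
$1-Ks/\epsilon^2$. On that event there is no exit and
$\sum_j\eta_ja_j^2<\infty$. Lemma~\ref{lem:vanish} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
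(a) The activities and samples are bounded, so $|G_j|\le K(1+|z_j|)$. By
coercivity, $Y_j:=\cE(z_j)-\cS_\star+1$ dominates a multiple of $1+|z_j|^2$.
Writing $\E_j$ for expectation given the past, \eqref{eq:step} gives
\[
 \E_jY_{j+1}\le(1+K\eta_j^2)Y_j-\kappa\eta_ja_j^2.
\]
For a nonnegative process satisfying such an inequality with
$\sum_j\eta_j^2<\infty$, the theorem of \citet{RS} states that almost surely
$Y_j$ converges and $\sum_j\eta_ja_j^2<\infty$. The iterates and updates are
therefore bounded, and Lemma~\ref{lem:vanish} applies.

(b) Compare the value of \eqref{eq:activity} at $y=y_z(x)$ with its value at a
fixed point of the domain of $\phi$. For bounded $z\in\Omega$ and bounded $x$,
this gives $\alpha|y|^2\le K|y|+K$. The updates are thus bounded on each sublevel
set of $\cE$. Apply Lemma~\ref{lem:confine} with $\ell=\cE(z_0)$ and
$\epsilon=1$.

(c) The sets $\{\cE\le\cS_\star+3\epsilon\}$ are compact and decrease to
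$\cO\subset\Omega$ as $\epsilon\downarrow0$. By Lemma~\ref{lem:equilibria}, we can
fix $\epsilon>0$ so that this set lies in $\Omega$ and contains no equilibrium
outside $\cO$. The updates are bounded on it. By Lemma~\ref{lem:confine}, it
suffices to show that the iterates reach $\{\cE\le\cS_\star+\epsilon\}$ at some
deterministic index with probability at least $1-Ks$.

Let $z(t)$ be the solution of \eqref{eq:flow} from $z_0$. For almost every $W_0$,
Theorem~\ref{thm:linear} provides $T$ with $\cE(z(t))\le\cS_\star+\epsilon/2$ for
all $t\ge T$. Choose $d>0$ so that the closed $d$-neighborhood of $z([0,T+1/r])$
lies in $\Omega$. Decrease $d$ so that $\cE$ changes by at most $\epsilon/2$
within distance $d$ of any point of this curve. On this neighborhood the vector
field is Lipschitz and the updates are bounded.

Put $t_j:=\sum_{i<j}\eta_i$, and let $j_0$ be the first index with
$t_{j_0}\ge T$. Consider $j\le j_0$, up to and including the first index at which
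$|z_j-z(t_j)|>d$. For these indices, the discrete Gronwall inequality gives
\[
 |z_j-z(t_j)|\le K\Bigl(s+\max_{l\le j}\Bigl|\sum_{i<l}\eta_i\xi_i\Bigr|\Bigr).
\]
By Doob's inequality for the stopped sum, the right side stays below $d$ with
probability at least $1-Ks$, after enlarging $K$. On this event,
$\cE(z_{j_0})\le\cS_\star+\epsilon$, as required.
\end{proof}

\end{document}
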